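# A Short Proof of the Oracle Inequality for Cross-Validated Estimator Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Dudoit and van der Laan (2003) proved that, for bounded regression with quadratic loss, the cross-validated selector has expected excess risk at most $1+2\delta$ times that of an oracle, plus a remainder of order $\log(K)/m$. Here $K$ is the number of candidates and $m$ is the size of the validation sets. They deduced that cross-validation is asymptotically optimal. This article proves their theorem by computing one exponential moment for each pair of candidates and adding the results. The argument uses no concentration or maximal inequality, no integration of tail probabilities, and no optimization. It covers arbitrary estimators and split distributions, has a smaller remainder than the original, and also gives an exponential tail bound. The same computation yields the companion theorem for general bounded loss functions.

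## 1 Introduction

### 1.1 Motivation

Cross-validation chooses among estimators by fitting each to part of the data and scoring it on the rest. Its theoretical justification is that this choice is nearly as good as that of an *oracle* who knows the data generating distribution. Theorem 1 of Dudoit and van der Laan (2003) makes this precise for the quadratic loss function. It extends the single-split result of Györfi et al. (2002, Theorem 7.1) to procedures that average over many splits.

The original proof controls two deviations, one for the selected candidate and one for the oracle, by Bernstein's Inequality. It then converts the tail bounds into bounds on expected values. The more general treatment of van der Vaart et al. (2006) keeps this division and packages the probabilistic work as a maximal inequality. For a single split, Blanchard and Massart (2006) give a particularly short proof, again from Bernstein's Inequality. The aim here is a direct proof for any number of splits, using only $e^t\le 1+t+t^2$ for $|t|\le1$ and the convexity of the exponential.

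The devices we combine are known.

- Applying an exponential bound to the loss differences of all *pairs* of candidates is the idea of the relative PAC-Bayesian bounds of Audibert (2004) and Catoni (2007).
- Carrying an exponential moment through a risk calculation, in place of a tail probability, follows Zhang (2006) and Grünwald and Mehta (2017).
- Convexity was used for averages of dependent sample means by Hoeffding (1963), and for cross-validation folds by Blum et al. (1999).

Our contribution is the observation that together they reduce the multi-split oracle inequality, with its original constants, to a few lines.

### 1.2 Outline

Section 2 fixes notation. Section 3 proves the pairwise inequality (Lemma 1) and applies it to the quadratic loss function (Theorem 1, the main result) and to general bounded loss functions (Theorem 2). Section 4 discusses the scope of the argument.

## 2 Framework for cross-validation

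### 2.1 Loss and risk

Let $X_1,\dots,X_n$ be independent with common distribution $P$, and write $Qf\equiv\int f\,dQ$ for a distribution $Q$. Given a loss function $L$ and a parameter space $\mathbf\Psi$, the parameter of interest $\psi$ minimizes the risk $PL(\cdot,\psi')$ over $\psi'\in\mathbf\Psi$. The minimum is the *optimal risk* $\theta$. The candidates $\hat\Psi_1,\dots,\hat\Psi_K$ are measurable mappings from empirical distributions to $\mathbf\Psi$.

### 2.2 Cross-validated estimator selection

A *split vector* $B\in\{0,1\}^n$ is independent of the sample and has $m=np_n\ge1$ entries equal to one. Its distribution is otherwise arbitrary. The observations with $B(i)=0$ form the training set, with empirical distribution $P^0_B$. The others form the validation set, with empirical distribution $P^1_B$. The symbol $E_B$ denotes the finite weighted average over splits with the sample held fixed, and $E$ denotes expectation over the sample.

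Let $\ell_k^B(x)\equiv L(x,\hat\Psi_k(P_B^0))$. The *cross-validated risk* and the *conditional risk* of candidate $k$ are

$$
\hat\theta(k)\equiv E_B\,P_B^1\ell_k^B
\qquad\text{and}\qquad
\tilde\theta(k)\equiv E_B\,P\ell_k^B .
$$

The *cross-validated selector* $\hat k$ minimizes $\hat\theta$ and the *oracle selector* $\tilde k$ minimizes $\tilde\theta$, with ties broken measurably. Both may depend on the whole sample. Their excess risks,

$$
\hat R\equiv\tilde\theta(\hat k)-\theta
\qquad\text{and}\qquad
\tilde R\equiv\tilde\theta(\tilde k)-\theta,
$$

satisfy $0\le\tilde R\le\hat R$.

In asymptotic statements, $n\to\infty$, while $K=K_n$, $m$, and the candidates may vary with $n$. The bound $M$ below stays fixed. A hypothesis on a ratio is understood to include that its denominator is positive, for large $n$ or with probability tending to one.

## 3 Results for estimator selection

Both theorems follow from one inequality, which involves the mean squared loss difference

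$$
V(j,k)\equiv E_B\,P(\ell_k^B-\ell_j^B)^2 .
$$

**Lemma 1.** *Let $\lambda>0$ be a constant such that, almost surely, $\lambda|\ell_k^B-\ell_j^B|\le1$ $P$-a.e. for all $j,k$. Then*

$$
E\exp\Big\{m\lambda\big[\hat R-\tilde R-\lambda V(\hat k,\tilde k)\big]\Big\}\le K^2. \tag{1}
$$

**Proof of Lemma 1.** Fix a pair $(j,k)$ and a value of $B$. Put $D\equiv\ell_k^B-\ell_j^B$ and

$$
S_{jk}(B)\equiv m\lambda\big(P_B^1D-PD-\lambda PD^2\big).
$$

The power series of the exponential gives $e^t\le1+t+t^2$ for $|t|\le1$. Therefore

$$
Pe^{\lambda D}\le1+\lambda PD+\lambda^2PD^2\le e^{\lambda PD+\lambda^2PD^2}.
$$

Given the training set, $D$ is a fixed function and the $m$ validation observations are independent draws from $P$. Hence

$$
Ee^{S_{jk}(B)}=E\Big[\big(e^{-\lambda PD-\lambda^2PD^2}\,Pe^{\lambda D}\big)^m\Big]\le1. \tag{2}
$$

Now average over splits, setting

$$
\bar S_{jk}\equiv E_BS_{jk}(B)
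=m\lambda\big[\hat\theta(k)-\hat\theta(j)+\tilde\theta(j)-\tilde\theta(k)-\lambda V(j,k)\big].
$$

Since $\hat\theta(\tilde k)\ge\hat\theta(\hat k)$, the exponent in Equation (1) is at most $\bar S_{\hat k\tilde k}$. Bounding one positive term by the whole sum, then using Jensen's Inequality and Equation (2), we get

$$
Ee^{\bar S_{\hat k\tilde k}}\le\sum_{j,k}Ee^{\bar S_{jk}}\le\sum_{j,k}E_B\,Ee^{S_{jk}(B)}\le K^2. \qquad\square
$$

### 3.1 Quadratic loss function

**Theorem 1.** *Let $X=(W,Y)$, $L(X,\psi')=(Y-\psi'(W))^2$, and $\psi(W)=E[Y|W]$.*

**Assumptions.** *For a constant $0<M<\infty$, almost surely $|Y|\le M$ and $\sup_{\psi'\in\mathbf\Psi}|\psi'(W)|\le M$.*

**Finite sample result.** *For any $\delta>0$, let $C\equiv32M^2(1+\delta)^2/\delta$. Then*

$$
0\le E\hat R\le(1+2\delta)E\tilde R+2C\,\frac{\log K}{m}, \tag{3}
$$

*and, for every $t>0$,*

$$
Pr\Big(\hat R>(1+2\delta)\tilde R+C\,\frac{2\log K+t}{m}\Big)\le e^{-t}. \tag{4}
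$$

**Asymptotic results.** *If $\log(K)/(mE\tilde R)\to0$, then $E\hat R/E\tilde R\to1$. If $\log(K)/(m\tilde R)\xrightarrow{P}0$, then $\hat R/\tilde R\xrightarrow{P}1$.*

The assumptions and asymptotic results are those of Theorem 1 in Dudoit and van der Laan (2003). Their finite sample result is Equation (3) with the larger remainder $2c(M,\delta)(1+\log K)/m$, where

$$
c(M,\delta)=2(1+\delta)^2\Big(\frac{8M^2}{3}+\frac{16M^2}{\delta}\Big)=C+\frac{16}{3}M^2(1+\delta)^2 .
$$

Thus the statement above contains theirs in full. To prove it, we use the standard comparison between squared loss differences and excess risks.

**Lemma 2.** *Under the assumptions of Theorem 1, $V(\hat k,\tilde k)\le32M^2(\hat R+\tilde R)$.*

**Proof of Lemma 2.** Fix a split and write $\psi_k\equiv\hat\Psi_k(P_B^0)$. Because $E[Y-\psi(W)|W]=0$, expanding the square gives $P\ell_k^B-\theta=P(\psi_k-\psi)^2$. Also,

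$$
(\ell_k^B-\ell_j^B)^2=(2Y-\psi_j-\psi_k)^2(\psi_j-\psi_k)^2
\le32M^2\big[(\psi_j-\psi)^2+(\psi_k-\psi)^2\big].
$$

Applying $P$ and then $E_B$ gives $V(j,k)\le32M^2[\tilde\theta(j)+\tilde\theta(k)-2\theta]$ for all pairs, including $(\hat k,\tilde k)$. $\square$

**Proof of Theorem 1.**

**Finite sample result.** Take $\lambda\equiv\delta/(32M^2(1+\delta))$. The losses lie in $[0,4M^2]$ and $4M^2\lambda\le1$, so Lemma 1 applies. By Lemma 2,

$$
\lambda\big[\hat R-\tilde R-\lambda V(\hat k,\tilde k)\big]
\ge\lambda\Big[\hat R-\tilde R-\frac{\delta}{1+\delta}(\hat R+\tilde R)\Big]
=\frac{\hat R-(1+2\delta)\tilde R}{C}.
$$

Consequently,

$$
E\exp\Big\{\frac mC\big[\hat R-(1+2\delta)\tilde R\big]\Big\}\le K^2. \tag{5}
$$

Equation (3) follows from Equation (5) by Jensen's Inequality, and Equation (4) by Markov's Inequality.

**Asymptotic results.** Under the first hypothesis, Equation (3) gives $\limsup E\hat R/E\tilde R\le1+2\delta$ for every $\delta>0$. The ratio is at least one, so it converges to one.

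For the second statement, Equation (4) shows that, outside an event of probability at most $e^{-t}$ and whenever $\tilde R>0$,

$$
1\le\frac{\hat R}{\tilde R}\le1+2\delta+C\Big(2+\frac{t}{\log2}\Big)\frac{\log K}{m\tilde R}.
$$

For $K\ge2$ this uses $\log K\ge\log2$, and for $K=1$ it holds because $\hat R=\tilde R$. The last term tends to zero in probability. Hence $\limsup Pr(\hat R/\tilde R>1+3\delta)\le e^{-t}$ for all $\delta,t>0$. Letting $t\to\infty$ completes the proof. $\square$

**Previous proofs for the quadratic loss function.** The proofs discussed here all use a second moment bound like Lemma 2. The saving lies in the remaining steps.

Dudoit and van der Laan (2003) decompose the excess risk into an oracle term and two shifted deviations. For each deviation they apply Bernstein's Inequality, eliminate the variance from its exponent, take a union bound, integrate the tail, and optimize a truncation point. Van der Vaart et al. (2006) use a similar decomposition, followed by a separately proved maximal inequality for shifted empirical processes that also rests on Bernstein's Inequality. Their approach has the advantage of reaching unbounded losses.

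Blanchard and Massart (2006, Theorem 1) compare each candidate directly with the oracle. They use Bernstein's Inequality, a union bound, and convex conjugation to separate the variance terms, and then pass from the tail bound to the expected value. Mitchell and van de Geer (2009) also compare with the oracle, through moment bounds for a normalized maximum. Both arguments concern a single split, where the oracle is fixed once the training set is given. With several splits, $\tilde k$ generally depends on the validation observations of each split, so these arguments do not apply as they stand.

Two features of Lemma 1 remove these steps. First, the sum over pairs handles the randomness of both selectors at once, so no decomposition is needed. Second, one value of $\lambda$ serves every pair and every split. Equation (2) is the kind of elementary estimate with which a proof of Bernstein's Inequality begins. That proof goes on to tune $\lambda$ to the variance, creating a nonlinear dependence that the arguments above must then remove. With $\lambda$ fixed, the second moment enters the exponent linearly, passes through $E_B$, and is absorbed into the factor $1+2\delta$.

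### 3.2 General loss function

Without Lemma 2, one can still bound $V$ by a constant.

**Theorem 2.** *Consider the framework of Section 2 with a general loss function.*

**Assumptions.** *For a constant $0<M<\infty$, almost surely $0\le L(X,\psi')\le M$ for all $\psi'\in\mathbf\Psi$.*

**Finite sample result.**

$$
0\le E[\hat R-\tilde R]\le2M\sqrt{\frac{2\log K}{m}}. \tag{6}
$$

**Asymptotic results.** *One has $\hat R-\tilde R=O_P(\sqrt{\log(K)/m})$. If $\sqrt{\log(K)/m}\,/E\tilde R\to0$, then $E\hat R/E\tilde R\to1$. If $\sqrt{\log(K)/m}\,/\tilde R\xrightarrow{P}0$, then $\hat R/\tilde R\xrightarrow{P}1$.*

**Proof of Theorem 2.**

**Finite sample result.** Let $s\equiv\sqrt{2\log(K)/m}$. If $s=0$, then $\hat R=\tilde R$. If $s>1$, then $\hat R-\tilde R\le M\le2Ms$. Otherwise, apply Lemma 1 with $\lambda=s/M$. Since $V\le M^2$, Jensen's Inequality gives

$$
E[\hat R-\tilde R]\le\lambda M^2+\frac{2\log K}{m\lambda}=2Ms .
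$$

**Asymptotic results.** The variable $\hat R-\tilde R$ is nonnegative, so the $O_P$ bound follows from Markov's Inequality. The two limits follow on dividing Equation (6) by $E\tilde R$ and the $O_P$ bound by $\tilde R$. $\square$

**Previous results for general loss functions.** Theorem 2 of Dudoit and van der Laan (2003) has the remainder

$$
f=2\Big[u+\int_u^\infty Ke^{-g(x)}dx\Big],
\qquad g(x)\equiv\frac{mx^2}{2(M^2+2Mx/3)},
$$

where $u\ge0$ solves $g(u)=\log K$. Solving this quadratic gives $Ms\le u\le Ms+4M\log(K)/(3m)$. Hence $f\ge2Ms$, and Equation (6) implies their inequality. Their conditions for convergence of the ratios have $\log(K)/\sqrt m$ in place of $\sqrt{\log(K)/m}$, and so imply ours.

Their estimate $f=O(\log(K)/\sqrt m)$, for $K\ge2$, is not needed here but is quickly recovered. Since $g(x)/x$ increases, $g(x)\ge(x/u)\log K$ for $x\ge u$, which gives $f\le2u(1+1/\log K)$.

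Their statement lists only the upper bound $L\le M$, while their proof bounds absolute loss differences by $M$. We have made the implicit nonnegativity of the loss explicit. If one assumes only $|L(X,\psi')-L(X,\psi)|\le M$, our proof gives Equation (6) with $2M$ in place of $M$, and the same asymptotic results.

## 4 Discussion

The oracle inequality rests on three facts. Within a split, the validation set is independent of the training set. The selector minimizes an average over splits. Mean squared loss differences are controlled by excess risks. Lemma 1 uses the first two and Lemma 2 supplies the third. The number of splits never enters, even in the tail bound of Equation (4). When the folds or Monte Carlo splits are themselves drawn at random, independently of the data, the results apply conditionally on that draw.

The bounds in expectation also extend to validation sets of unequal sizes $m(B)\ge1$. Define $S_{jk}(B)$ with $m(B)$ in place of $m$. Equation (2), summation over pairs, and Jensen's Inequality give $E\max_{j,k}S_{jk}(B)\le2\log K$ for each split. Thus

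$$
E\big[\hat R-\tilde R-\lambda V(\hat k,\tilde k)\big]
\le E_B\,\frac{E\max_{j,k}S_{jk}(B)}{\lambda\,m(B)}
\le\frac{2\log K}{\lambda}\,E_B\frac1{m(B)} .
$$

Equations (3) and (6) therefore hold with $E_B[1/m(B)]$ in place of $1/m$. This covers folds of unequal size. It also covers bootstrap training samples with nonempty left-out sets, once the resampling weights are included in $B$.

The results of Dudoit and van der Laan (2003) on performance assessment concern a separate question and are not treated here.
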